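# LIMITS OF DIRICHLET CONTROL PROBLEMS UNDER POLYGONAL AND STAIRCASE APPROXIMATION OF CURVED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic Dirichlet control problem with $L^2$ control cost and box constraints is posed in a $C^2$ domain $\Omega\subset\mathbb R^n$. The domain is replaced by Lipschitz or grid domains $\Omega_h$ that converge to it, with no uniform regularity. Along subsequences, the problems converge to a control problem in $\Omega$ whose cost is determined by the limit distribution of the Poisson kernels. This gives a necessary and sufficient condition for recovering the original problem. For simply connected plane domains, every distribution is produced by polygons, so the limit problems are completely classified. Unions of Cartesian cells within distance $O(h)$ of $\Omega$ never satisfy the condition. For staircases of asymptotically minimal area, which include the usual ones if $\Omega$ is convex or the grid is generically oriented, we compute the limit in two cases. For the unconstrained linear-quadratic problem in any dimension, the Tikhonov parameter $N$ becomes $N/(|\nu_1|+\dots+|\nu_n|)$, where $\nu$ is the unit normal; the standard finite difference scheme has the same wrong limit. For the constrained semilinear problem in the plane, an explicit nonlinear law replaces the projection formula.

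**Key words.** Dirichlet control, domain perturbation, staircase approximation, finite differences, harmonic measure, $\Gamma$-convergence

**AMS subject classifications.** 49J20, 49J45, 35J25, 65N06

## 1. Introduction.

We consider a Dirichlet control problem (P) in a curved domain $\Omega$, with control cost $\frac N2\int_\Gamma u^2$ and bounds $\alpha\le u\le\beta$. Exchanging $\Omega$ for a nearby domain $\Omega_h$ gives a problem (P$_h$). Casas and Sokolowski [8] asked what this exchange does to the optimal control. For polygons inscribed in a convex plane domain they proved convergence and, under a second order condition, an error of order $h$. Many computational domains are of another kind. Those made of pixels or voxels, for instance, have many reentrant corners, and their normals do not converge. Our aim is to find the limit of (P$_h$) in general.

The answer depends on the ratio $k_h$ of the Poisson kernels of $\Omega_h$ and $\Omega$. Along subsequences, the limit is a control problem whose optimality condition reads

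$$\bar u(x)=\int\mathrm{Proj}_{[\alpha,\beta]}\Big(\frac kN\,\partial_\nu\bar\varphi(x)\Big)\,d\mu_x(k),$$

where $\bar\varphi$ is the adjoint state and $\mu_x$ is the limit distribution of $k_h$ near $x$. (If $\mu_x$ charges $\infty$, the formula is asserted where $\partial_\nu\bar\varphi\ne0$.) Problem (P) is recovered for all data exactly when $\mu_x=\delta_1$. In a simply connected plane domain, every measurable family $(\mu_x)$ occurs.

For Cartesian staircases of asymptotically minimal area, the mean of $\mu_x$ is $|\nu(x)|_1=\sum_i|\nu_i(x)|$. Such a staircase has $|\nu|_1$ times the area of $\Gamma$, so one might expect $N$ to be multiplied by this factor. In the unconstrained linear-quadratic problem it is *divided* by it, because the control concentrates where the Poisson kernel is large. The same holds for the $(2n+1)$-point difference scheme. In the plane we find the whole distribution: where $\nu_1\nu_2\neq0$,

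$$\mu_x([0,k])=\frac1\pi\operatorname{arccot}\frac{1-k^4}{4|\nu_1\nu_2|k^2},$$

however the steps are arranged. For constrained problems on staircases with $n\ge3$, and for the constrained difference scheme, we determine the mean of $\mu_x$ but not $\mu_x$ itself. We prove no rates of convergence.

For finite element approximations we refer to [7, 19] on polygons and polyhedra and to [6, 12] on curved domains. The paradox found in [6] concerns the order of convergence, and the limit there is the correct one. The behavior of controls at reentrant corners is described in [2]. The unconstrained problem is related to a biharmonic Steklov problem, whose eigenvalues are continuous among convex domains [4, 14] and under the boundary perturbations studied in [15]. For Robin-type conditions, oscillating boundaries are known to produce the area factor [3]. We use $\Gamma$-convergence in the spirit of [5], and the application of Rellich's identity to Poisson kernels goes back to [17].

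The problems are formulated in §2 and §3. The general limit theorem is proved in §4, and the classification in the plane in §5. Cartesian domains are treated in §6 and finite differences in §7.

## 2. Control Problem (P).

Let $\nu$ be the outward unit normal and $\sigma$ the surface measure of $\Gamma=\partial\Omega$. Let $D$ be an open ball containing $\bar\Omega$. We make the following hypotheses.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain of class $C^2$, $N>0$, and $-\infty<\alpha<\beta<\infty$.

**(A2)** $a,L:D\times\mathbb R\to\mathbb R$ are Carathéodory functions of class $C^1$ in the second variable. There is $q>n$ such that $a(\cdot,0)\in L^q(D)$ and $L(\cdot,0)\in L^1(D)$. For every $M$ there are $C_M$ and $\psi_M\in L^q(D)$ with

$$0\le\partial_ya(x,y)\le C_M,\qquad|\partial_yL(x,y)|\le\psi_M(x)\qquad\text{for }|y|\le M.$$

Let $\Pi$ be the projection onto $[\alpha,\beta]$ and put $u_0=\Pi(0)$. Set $\ell(t)=\frac N2(t^2-u_0^2)$ on $[\alpha,\beta]$ and $\ell=+\infty$ elsewhere. The subtracted constant does not affect minimizers and makes $\min\ell=0$. The problem is

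$$\text{(P)}\qquad\min_{u\in L^\infty(\Gamma)}J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma\ell(u)\,d\sigma,$$

where

$$-\Delta y_u+a(x,y_u)=0\ \text{ in }\Omega,\qquad y_u=u\ \text{ on }\Gamma.\tag{2.1}$$

This means that $y_u=Eu+z$, where $Eu$ is the Poisson integral of $u$ and $z\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solves $-\Delta z+a(x,Eu+z)=0$. Monotonicity and Stampacchia's truncation method give existence and uniqueness. They also give a bound for $\|y_u\|_\infty$ that depends only on $D$, $a$ and $\|u\|_\infty$.

The adjoint state $\varphi_u\in W^{2,q}(\Omega)\subset C^1(\bar\Omega)$ solves

$$-\Delta\varphi_u+\partial_ya(x,y_u)\varphi_u=\partial_yL(x,y_u)\ \text{ in }\Omega,\qquad\varphi_u=0\ \text{ on }\Gamma.$$

As usual [7], the derivative of $\int_\Omega L(x,y_u)\,dx$ in a direction $v\in L^\infty(\Gamma)$ is $-\int_\Gamma\partial_\nu\varphi_u\,v\,d\sigma$.

We now introduce the possible limit problems. A *law* is a measurable family $\mu=(\mu_x)_{x\in\Gamma}$ of probability measures on $[0,\infty]$. With the conventions $0\cdot\infty=0$, $\Pi(+\infty)=\beta$ and $\Pi(-\infty)=\alpha$, define

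$$\Phi(x,p)=\int\Pi\Big(\frac{pk}N\Big)d\mu_x(k),\qquad F^*(x,p)=\int_0^p\Phi(x,s)\,ds,\qquad F(x,t)=\sup_{p\in\mathbb R}\{pt-F^*(x,p)\}.\tag{2.2}$$

The function $F^*(x,\cdot)$ is convex and Lipschitz. Moreover $F\ge0$, $F(x,u_0)=0$, and $F(x,t)=+\infty$ for $t\notin[\alpha,\beta]$. We consider

$$(\mathrm P_\mu)\qquad\min_{u\in L^\infty(\Gamma)}J_\mu(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma F(x,u)\,d\sigma.$$

If $\mu_x=\delta_c$ with $0<c<\infty$, then $F=\ell/c$. In particular, (P) corresponds to $\mu_x=\delta_1$.

**Proposition 2.1.** *Let $\bar u$ solve* (P$_\mu$) *and put $\bar p=\partial_\nu\varphi_{\bar u}$. Then*

$$F(x,\bar u)+F^*(x,\bar p)=\bar p\,\bar u\quad\text{a.e. on }\Gamma.\tag{2.3}$$

*In particular, $\bar u=\Phi(x,\bar p)$ at almost every point where $\bar p\ne0$ or $\mu_x(\{\infty\})=0$.*

*Proof.* The control $u=\Phi(x,\bar p)$ belongs to $\partial F^*(x,\bar p)$, so $F(x,u)=\bar pu-F^*(x,\bar p)$. Compare $\bar u$ with $\bar u+t(u-\bar u)$, use the convexity of $F$, and let $t\downarrow0$. This gives

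$$\int_\Gamma[F(x,u)-F(x,\bar u)]\,d\sigma\ge\int_\Gamma\bar p\,(u-\bar u)\,d\sigma.$$

Hence the nonnegative function $F(x,\bar u)+F^*(x,\bar p)-\bar p\bar u$ has integral at most zero. This proves (2.3), that is, $\bar u\in\partial F^*(x,\bar p)$. At the indicated points $\Phi(x,\cdot)$ is continuous at $\bar p$, so the subdifferential is a single point. ☐

## 3. Control Problem (P$_h$).

Let $d$ be the signed distance to $\Gamma$, negative in $\Omega$. A *grid domain* is the interior of a finite union of closed cubes of a Cartesian grid of side $h$. We call these cubes *selected*. A grid domain need not be Lipschitz or connected. Throughout, $h$ runs through a sequence tending to zero.

**(A3)** Each $\Omega_h$ is a Lipschitz domain or a grid domain, with $\bar\Omega_h\subset D$, and

$$\{d<-\varepsilon_h\}\subset\Omega_h\subset\{d<\varepsilon_h\},\qquad\varepsilon_h\to0.$$

No bound is imposed on the Lipschitz constants or on the area of $\Gamma_h=\partial\Omega_h$.

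Let $\nu_h$ and $\sigma_h$ be the normal and the surface measure of $\Gamma_h$. Let $\omega_h^x$ be harmonic measure with pole $x$, and put $E_hu(x)=\int u\,d\omega^x_h$. The state $y_{h,u}$ is defined as in §2, with $E_h$ in place of $E$. Functions on $\Omega_h$ or $\Omega$ are extended by zero. We set

$$(\mathrm P_h)\qquad\min_{u\in L^\infty(\Gamma_h)}J_h(u)=\int_{\Omega_h}L(x,y_{h,u})\,dx+\int_{\Gamma_h}\ell(u)\,d\sigma_h.$$

The measure $\omega_h=\int_{\Omega_h}\omega_h^x\,dx$ has the same null sets as $\sigma_h$. For Lipschitz domains this is Dahlberg's theorem [10]. For grid domains it follows from Hopf's lemma on the open faces, since the relative boundaries of the faces are polar. The direct method therefore shows that (P$_h$) has a solution.

Let $T\in H_0^1(\Omega)$ and $T_h\in H_0^1(\Omega_h)$ be the solutions of $-\Delta T=1$ and $-\Delta T_h=1$. The function $\kappa=-\partial_\nu T$ is continuous and positive on $\Gamma$, and we extend it to $\bar D$ with the same properties. The measure on $\Gamma$ that corresponds to $\omega_h$ is $\omega=\kappa\sigma$. Define

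$$k_h=\frac1\kappa\frac{d\omega_h}{d\sigma_h},\qquad\rho_h=k_h\sigma_h=\frac{\omega_h}\kappa.\tag{3.1}$$

On smooth parts of $\Gamma_h$ we have $k_h=-\partial_{\nu_h}T_h/\kappa$.

The symbol $\rightharpoonup$ denotes weak$^*$ convergence of measures on $\bar D$. For controls we write

$$u_h\rightsquigarrow u\quad\text{if}\quad u_h\rho_h\rightharpoonup u\sigma.$$

We say that $\{\Omega_h\}$ *generates* the law $\mu$ if

$$\int_{\Gamma_h}\psi(x,k_h)\,d\rho_h\to\int_\Gamma\!\int\psi(x,k)\,d\mu_x(k)\,d\sigma\qquad\forall\psi\in C(\bar D\times[0,\infty]).\tag{3.2}$$

## 4. Convergence Analysis.

**Theorem 4.1.** *Assume* (A1)–(A3). *Every subsequence of $\{\Omega_h\}$ has a further subsequence that generates a law. If $\{\Omega_h\}$ generates $\mu$, then* (P$_\mu$) *has a solution and $\min J_h\to\min J_\mu$.*

*Every sequence of solutions $\bar u_h$ of* (P$_h$) *has a subsequence with $\bar u_h\rightsquigarrow\bar u$, and every such limit solves* (P$_\mu$). *Along this subsequence the states converge in $L^2(D)$, and*

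$$\big\|\bar u_h-\Pi(k_h\bar p/N)\big\|_{L^2(\Gamma_h)}\to0,\tag{4.1}$$

*where $\bar p$ is any continuous extension of $\partial_\nu\varphi_{\bar u}$.*

We first show that $\rightsquigarrow$ is the convergence that governs the states.

**Lemma 4.2.**

(i) *$T_h\to T$ in $H^1(D)$ and $\rho_h\rightharpoonup\sigma$.*

(ii) *If $\sup_h\|u_h\|_\infty<\infty$, then a subsequence satisfies $u_h\rightsquigarrow u\in L^\infty(\Gamma)$. Along any such subsequence, $E_hu_h\to Eu$ locally uniformly in $\Omega$ and $y_{h,u_h}\to y_u$ in $L^2(D)$.*

(iii) *If $\sup_h\int_{\{|u_h|>M\}}|u_h|\,d\rho_h\to0$ as $M\to\infty$, then a subsequence satisfies $u_h\rightsquigarrow u\in L^1(\Gamma)$ and $E_hu_h\to Eu$ in $L^1(D)$.*

*Proof.* Let $G_h:L^2(D)\to H^1_0(\Omega_h)$ and $G:L^2(D)\to H^1_0(\Omega)$ be the inverses of $-\Delta$. By (A3), each function in $C_c^\infty(\Omega)$ eventually belongs to $H_0^1(\Omega_h)$. Weak $H^1$ limits of elements of $H_0^1(\Omega_h)$ vanish outside $\bar\Omega$, so they belong to $H_0^1(\Omega)$. Together with the energy identity, this gives

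$$f_h\to f\text{ weakly in }L^2(D)\quad\Longrightarrow\quad G_hf_h\to Gf\text{ strongly in }H^1(D).\tag{4.2}$$

In particular $T_h\to T$.

For smooth $\zeta$ we have $\zeta-E_h\zeta=G_h(-\Delta\zeta)$ in $\Omega_h$. Multiplying by $f\in L^2(\Omega_h)$ and integrating, we obtain

$$\int_{\Omega_h}f(x)\,\omega_h^x\,dx=\Delta(G_hf)+f1_{\Omega_h}\quad\text{in }\mathcal D'(\mathbb R^n).\tag{4.3}$$

Thus $\omega_h=\Delta T_h+1_{\Omega_h}$. These measures have mass $|\Omega_h|$, so $\omega_h\rightharpoonup\omega$. This proves (i).

Now let $r\in C^\infty(\mathbb R^n)$ and

$$f_h=r1_{\Omega_h}-2\nabla r\cdot\nabla T_h-T_h\Delta r.$$

Then $G_hf_h=rT_h$. By Leibniz's rule, the right side of (4.3) with $f=f_h$ equals $r\omega_h$. Consequently

$$\int_{\Gamma_h}r\,u\,d\omega_h=\int_{\Omega_h}f_h\,E_hu\,dx\qquad\forall u\in L^\infty(\Gamma_h).\tag{4.4}$$

The same identity holds in $\Omega$ with the corresponding function $f$, and $f_h\to f$ in $L^2(D)$ by (i).

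The first assertion of (ii) follows from (i). Suppose that $u_h\rightsquigarrow u$. A subsequence of $E_hu_h$ converges locally uniformly in $\Omega$ to a bounded harmonic function. By Fatou's theorem this function is $Ev$ for some $v\in L^\infty(\Gamma)$. Passing to the limit in (4.4) gives

$$\int_\Gamma ru\,d\omega=\int_\Omega f\,Ev\,dx=\int_\Gamma rv\,d\omega$$

for all $r$. Hence $v=u$.

The states $y_h=E_hu_h-G_h\,a(\cdot,y_h)$ are uniformly bounded. By (4.2), a subsequence converges in $L^2(D)$ and almost everywhere. Its limit solves (2.1), and uniqueness completes the proof of (ii).

For (iii), truncate $u_h$ at height $M\in\mathbb N$ and apply (ii) along a diagonal subsequence. The truncation errors are uniformly small in $L^1(\rho_h)$, so the limits of the truncations form a Cauchy sequence in $L^1(\Gamma)$. We conclude by using $\|E_hv\|_{L^1(D)}\le\int|v|\,d\omega_h$ and the same bound in $\Omega$. ☐

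*Proof of Theorem 4.1.* The images of $\rho_h$ under $x\mapsto(x,k_h(x))$ are bounded measures on the compact set $\bar D\times[0,\infty]$. Any weak$^*$ limit has first marginal $\sigma$, and its disintegration is a law. Suppose from now on that (3.2) holds.

*Step 1. The control costs.* Let $\mathcal K$ be a closed ball in the space of measures on $\bar D$ that contains all $u\rho_h$ with $\alpha\le u\le\beta$. It is compact and metrizable for the weak$^*$ topology. Define convex functionals on $\mathcal K$ by

$$\mathcal F_h(u\rho_h)=\int_{\Gamma_h}\ell(u)\,d\sigma_h,$$

and $\mathcal F_h=+\infty$ on all other measures.

The conjugate of $\ell$ satisfies $\ell^*(0)=0$ and $(\ell^*)'(s)=\Pi(s/N)$. Therefore

$$\ell^*(pk)=k\,g(p,k),\qquad g(p,k)=\int_0^p\Pi(sk/N)\,ds.$$

The function $g$ is continuous on $\mathbb R\times[0,\infty]$. For $p\in C(\bar D)$, pointwise maximization and (3.2) give

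$$\sup_{m\in\mathcal K}\{\langle m,p\rangle-\mathcal F_h(m)\}=\int_{\Gamma_h}\ell^*(pk_h)\,d\sigma_h=\int_{\Gamma_h}g(p,k_h)\,d\rho_h\to\int_\Gamma F^*(x,p)\,d\sigma.\tag{4.5}$$

Every subsequence of $\mathcal F_h$ has a $\Gamma$-convergent subsequence. Its limit $\mathcal F$ is convex and lower semicontinuous, and minima of continuous perturbations converge [11]. So the conjugate of $\mathcal F$ is the right side of (4.5). By Lemma 4.2(i), $\mathcal F$ is finite only at measures $u\sigma$ with $\alpha\le u\le\beta$. The Fenchel–Moreau theorem yields

$$\mathcal F(u\sigma)=\sup_{p\in C(\bar D)}\int_\Gamma[pu-F^*(x,p)]\,d\sigma=\int_\Gamma F(x,u)\,d\sigma.$$

For the last equality, note that the integrand is Lipschitz in $p$, so bounded measurable $p$ may be admitted. Then choose at each point the best of the first $j$ rational values, starting with $0$, and use monotone convergence. The limit does not depend on the subsequence, so the whole sequence $\Gamma$-converges.

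*Step 2. The solutions.* By Lemma 4.2(ii) and dominated convergence, the term containing $L$ is continuous along admissible sequences $u_h\rightsquigarrow u$. Let $\bar u_h\rightsquigarrow\bar u$ along a subsequence. Given $u$ with $J_\mu(u)<\infty$, take a recovery sequence $u_h$ from Step 1. Then

$$J_\mu(\bar u)\le\liminf J_h(\bar u_h)\le\limsup J_h(\bar u_h)\le\lim J_h(u_h)=J_\mu(u).$$

Thus $\bar u$ is optimal, the minima converge, and $\int\ell(\bar u_h)\,d\sigma_h\to\int F(x,\bar u)\,d\sigma$.

*Step 3. Proof of* (4.1). Strong convexity of $\ell$ gives

$$\tfrac N2|t-\Pi(s/N)|^2\le\ell(t)+\ell^*(s)-ts.$$

Take $t=\bar u_h$ and $s=k_h\bar p$, and integrate over $\Gamma_h$. By Step 2 and (4.5), the right side tends to $\int_\Gamma[F(x,\bar u)+F^*(x,\bar p)-\bar p\bar u]\,d\sigma$. This vanishes by (2.3). ☐

We call $\{\Omega_h\}$ *consistent* if, for all $a$ and $L$ satisfying (A2), every limit $\bar u$ of a subsequence of solutions of (P$_h$) solves (P).

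**Corollary 4.3.** *Under* (A1) *and* (A3), *the sequence $\{\Omega_h\}$ is consistent if and only if*

$$\rho_h\big(\{|k_h-1|>\delta\}\big)\to0\qquad\forall\delta>0.\tag{4.6}$$

*Proof.* Condition (4.6) says that every generated law is $\delta_1$. It is therefore sufficient.

Conversely, assume consistency and let a subsequence generate $\mu$. Choose $\phi\in C^2(\bar D)$ equal to $d$ near $\Gamma$. For a constant $p\neq0$, take $a=0$ and $L(x,y)=-p\,y\,\Delta\phi(x)$. Then $\varphi_u=p\phi$ and $\partial_\nu\varphi_u=p$ for every $u$. By Proposition 2.1, the solutions of (P) and (P$_\mu$) are $\Pi(p/N)$ and $\Phi(x,p)$. Using rational $p$ and continuity, we find that for almost every $x$,

$$\int\Pi(pk/N)\,d\mu_x(k)=\Pi(p/N)\qquad\forall p\ne0.$$

Suppose that $\beta>0$; otherwise $\alpha<0$ and the argument is symmetric. The choice $p=N\beta$ forces $k\ge1$ for $\mu_x$-almost every $k$. Any $p$ with $u_0<p/N<\beta$ then forces $k=1$. ☐

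**Remark 4.4.** These proofs use only that $\sigma_h$ is a finite measure equivalent to $\omega_h$. If the control cost is integrated against $w_h\sigma_h$, with a positive integrable weight $w_h$, they remain valid with $k_h/w_h$ in place of $k_h$. Hence a weight restores consistency if and only if $k_h/w_h\to1$ in $\rho_h$-measure. In particular, $w_h=k_h$ repairs every approximation satisfying (A3).

## 5. Polygonal Domains in the Plane.

In this section $n=2$ and $\Omega$ is simply connected. We show that the class of problems (P$_\mu$) cannot be reduced.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ be simply connected and satisfy* (A1).

(i) *If $\Omega_h$ are simply connected Lipschitz domains satisfying* (A3), *and the length of $\Gamma_h$ tends to that of $\Gamma$, then $\{\Omega_h\}$ is consistent.*

(ii) *Every law $\mu$ is generated by a sequence of simple polygons satisfying* (A3).

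For example, any positive measurable function on $\Gamma$ can replace $N$ in the limit. Part (i) covers inscribed polygons without any convexity assumption.

We use the standard theory of conformal maps [20]. Let $\mathbb D$ be the unit disk and $\mathbb T$ its boundary. Fix a conformal map $f:\mathbb D\to\Omega$ and put $x_0=f(0)$. By Kellogg's theorem, $f'$ is continuous and nonzero on $\bar{\mathbb D}$.

**Lemma 5.2.** *Let $\Omega_h$ be Lipschitz domains satisfying* (A3). *Let $f_h:\mathbb D\to\Omega_h$ be conformal, with $f_h(0)=x_0$ and $f_h\to f$ uniformly. If $|f'|/|f_h'|$ generates the Young measure $(\mu_{f(\zeta)})_{\zeta\in\mathbb T}$ on $[0,\infty]$, then $\{\Omega_h\}$ generates $\mu$.*

*Proof.* Let $r$ be a positive continuous extension of the Poisson kernel of $\Omega$ with pole $x_0$. Thus $r\circ f=1/(2\pi|f'|)$ on $\mathbb T$. Let $u_h=\pm1$ be the sign of the measure $\omega_h^{x_0}-r\rho_h$. Along any subsequence with $u_h\rightsquigarrow u$, Lemma 4.2 gives

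$$\|\omega_h^{x_0}-r\rho_h\|=E_hu_h(x_0)-\int ru_h\,d\rho_h\to Eu(x_0)-\int ru\,d\sigma=0.$$

Under $f_h$, the two measures pull back to $d\theta/2\pi$ and $((rk_h)\circ f_h)\,|f_h'|\,d\theta$. It follows that $(k_h\circ f_h)|f_h'|/|f'|\to1$ in $L^1(\mathbb T)$. For $\psi\in C(\bar D\times[0,\infty])$, uniform continuity now gives

$$\int_{\Gamma_h}\psi(x,k_h)\,r\,d\rho_h=\frac1{2\pi}\int_{\mathbb T}\psi\Big(f,\frac{|f'|}{|f_h'|}\Big)d\theta+o(1)\to\int_\Gamma\!\int\psi\,d\mu_x\,r\,d\sigma.$$

Since $r>0$, this is (3.2). ☐

For part (ii) we need two known results.

- Becker's criterion [20, Theorem 1.11]: a holomorphic function $g$ on $\mathbb D$ with $g'\neq0$ and $(1-|z|^2)|zg''/g'|\le1$ is univalent.
- A theorem of Aleksandrov, Anderson and Nicolau [1]: for every $\eta>0$ there is a nonconstant inner function $I$ with $(1-|z|^2)|I'(z)|\le\eta(1-|I(z)|^2)$. Composing with an automorphism of $\mathbb D$, we may take $I(0)=0$.

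The idea of prescribing $|f'|$ through a univalence criterion comes from [13].

*Proof of Theorem 5.1.* (i) Normalize $f_h$ by $f_h(0)=x_0$ and $\arg f_h'(0)=\arg f'(0)$. Carathéodory's kernel theorem gives $f_h\to f$ locally uniformly. The squared Hardy $H^2$ norm of $\sqrt{f_h'}$ is the length of $\Gamma_h$. Thus $\sqrt{f_h'}\to\sqrt{f'}$ weakly and with convergence of norms, hence strongly. Therefore $f_h'\to f'$ in $L^1(\mathbb T)$ and $f_h\to f$ uniformly. Lemma 5.2 applies with $\mu_x=\delta_1$.

(ii) *Step 1. Reduction to the disk.* It suffices to find univalent maps $g_j$ on $\mathbb D$ such that $g_j(0)=0$, each $g_j'$ is bounded, $g_j(z)\to z$ uniformly, and $1/|g_j'|$ generates $(\mu_{f(\zeta)})$ on $\mathbb T$.

Indeed, put $f_j(z)=f(s_jg_j(t_jz))$. Here $s_j\to1$ is chosen with $s_j\|g_j\|_\infty<1$, and $t_j\uparrow1$ so fast that $g_j'(t_j\zeta)/g_j'(\zeta)\to1$ in measure. Then $f_j\to f$ uniformly, and $|f'|/|f_j'|$ generates the same Young measure.

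The domain $f_j(\mathbb D)$ has analytic boundary. By the proof of (i), replacing it with a sufficiently fine inscribed polygon changes $f_j$ uniformly, and $f_j'$ in $L^1(\mathbb T)$, as little as we wish. Uniform convergence and the argument principle give (A3), and Lemma 5.2 applies.

*Step 2. Reduction to polynomials.* By a diagonal argument, the Young measures obtainable from such sequences $g_j$ form a closed set. So it suffices to treat a dense class.

Using quantile functions, write $\mu_{f(\zeta)}$ as the distribution of $e^{-b(\zeta,w)}$. Here $w$ is uniform on $\mathbb T$ and $b:\mathbb T^2\to[-\infty,\infty]$ is measurable. We modify $b$ three times:

1. Truncate it.
2. Redefine it for $w$ in a short arc, so that its mean in $w$ vanishes for each $\zeta$.
3. Replace it by a square partial sum of its Fourier series.

Each operation changes $e^{-b}$ arbitrarily little in measure, as a map into the compact space $[0,\infty]$. We may therefore assume that

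$$b=\operatorname{Re}\Lambda,\qquad\Lambda(z,w)=\sum_{|l|\le m_0}\sum_{m=1}^{m_0}c_{lm}z^lw^m.$$

*Step 3. Construction.* Take $I$ as above. For $j>m_0$ put

$$A_j(z)=\Lambda(z,I(z^j)),\qquad g_j(z)=\int_0^ze^{A_j(t)}\,dt.$$

Since $|I(z^j)|\le|z|^j$, the function $A_j$ is holomorphic and $|A_j(z)|\le C|z|^{j-m_0}$. Hence $g_j(z)\to z$ uniformly on $\mathbb D$, and $A_j'\to0$ uniformly for $|z|\le\frac12$.

For $|z|\ge\frac12$, the inequality $j|z|^{j-1}(1-|z|^2)\le1-|z|^{2j}$ gives

$$(1-|z|^2)|A_j'(z)|\le C(1-|z|^2)|z|^j+C(1-|z|^{2j})|I'(z^j)|\le C/j+C\eta,$$

where $C$ depends only on $\Lambda$. Fix $\eta<1/(2C)$. Since $g_j''/g_j'=A_j'$, Becker's criterion shows that $g_j$ is univalent for large $j$.

Finally, $\int_{\mathbb T}\zeta^lI(\zeta^j)^m\,d\theta=0$ whenever $m\neq0$ and $j>|l|$. So $(\zeta,I(\zeta^j))$ becomes equidistributed on $\mathbb T^2$. Consequently $1/|g_j'(\zeta)|=e^{-b(\zeta,I(\zeta^j))}$ generates the required Young measure. ☐

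## 6. Cartesian Grids.

We return to arbitrary $n\geq2$ and consider two further hypotheses.

**(A4)** The $\Omega_h$ are grid domains of side $h$ and satisfy (A3) with $\varepsilon_h\le C_0h$.

**(A5)** $\sigma_h(\Gamma_h)\to\int_\Gamma|\nu|_1\,d\sigma$.

Under (A4), $\Gamma_h$ consists of $O(h^{1-n})$ faces, and the divergence theorem gives $\nu_h\sigma_h\rightharpoonup\nu\sigma$. Since $|\nu_h|_1=1$, the limit in (A5) is the smallest possible one.

**Remark 6.1.** The usual constructions select the cubes contained in $\Omega$, those meeting $\Omega$, or those centered in $\Omega$. All three satisfy (A4). They satisfy (A5) in each of the following cases.

(a) *$\Omega$ is convex.* A cube is selected exactly when its center lies in a certain convex set, so each row of cubes carries at most two transverse faces of $\Gamma_h$. Hence $\limsup\sigma_h(\Gamma_h)$ is at most twice the sum of the areas of the coordinate projections of $\Omega$. This number is $\int_\Gamma|\nu|_1\,d\sigma$.

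(b) *The set $\{\nu_1\cdots\nu_n=0\}$ is $\sigma$-null.* By Fubini's theorem this holds for almost every orientation of the grid. Near any other point of $\Gamma$, the function $d$ is strictly monotone in each variable, so the selection is monotone along rows. Thus $\nu_h\cdot(\operatorname{sgn}\nu_i)_i=1$ there, and $\sigma_h\rightharpoonup|\nu|_1\sigma$ locally. The exceptional set contributes nothing, because (A4) bounds every weak$^*$ limit of $\sigma_h$ by $C\sigma$.

**Theorem 6.2.** *Assume* (A1) *and* (A4). *Every law generated by a subsequence satisfies*

$$\int k\,d\mu_x(k)\ge|\nu(x)|_1\quad\text{for a.e. }x\in\Gamma,\tag{6.1}$$

*with equality if* (A5) *holds. In particular, no sequence satisfying* (A4) *is consistent.*

The proof rests on two lemmas.

**Lemma 6.3.** *Under* (A1) *and* (A4),

$$\lim_{M\to\infty}\sup_h\int_{\{k_h>M\}}k_h^2\,d\sigma_h=0\qquad\text{and}\qquad k_h^2\,\nu_h\sigma_h\rightharpoonup\nu\sigma.\tag{6.2}$$

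*Proof. Step 1. A barrier.* Fix $R>0$ such that $\Omega$ has exterior tangent balls of radius $2R$. For $\xi\in\Gamma$ put

$$c=\xi+\big(R+(C_0+2)h\big)\nu(\xi),\qquad b(x)=C_1\big(R^{-n}-|x-c|^{-n}\big).\tag{6.3}$$

For small $h$ we have $b\ge0$ on $\{d\le(C_0+2)h\}$. If $C_1$ is large, then $-\Delta b\ge2$ on the part of $D$ where $|x-c|\ge R/2$. Hence $T_h\le b$ in $\Omega_h$. Since $\xi$ is arbitrary, $T_h\le Ch$ at all points within any fixed multiple of $h$ from $\Gamma_h$.

*Step 2. Comparison with a single cube.* Let $Q_0=[-\frac12,\frac12]^n$. In the shell $\operatorname{int}(3Q_0)\setminus Q_0$, let $W$ solve

$$-\Delta W=1,\qquad W=0\text{ on }\partial Q_0,\qquad W=1\text{ on }\partial(3Q_0).$$

In a bounded Lipschitz domain, the harmonic extension of Lipschitz boundary data has a gradient whose nontangential maximal function is square integrable [18, 22]. Applied to $W+|x|^2/2n$, this shows that

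$$W^*(\xi)=\sup_{1<t<2}|\nabla W(t\xi)|$$

belongs to $L^2(\partial Q_0)$. Moreover $W(t\xi)\le C(t-1)W^*(\xi)$ for $1<t<2$.

Let $Q$ be an unselected cube with center $x_Q$ that meets $\Gamma_h$. Step 1 and the maximum principle in $\Omega_h\cap\operatorname{int}(3Q)$ give

$$T_h(x)\le Ch\,W\big((x-x_Q)/h\big)\quad\text{in }3Q\setminus Q.\tag{6.4}$$

Hence $k_h(x)\le CW^*((x-x_Q)/h)$ on every face of $Q$ contained in $\Gamma_h$. Summing over the $O(h^{1-n})$ faces proves the first assertion.

*Step 3. Rellich's identity.* We claim that for every smooth vector field $X$,

$$\int_{\Gamma_h}|\nabla T_h|^2X\cdot\nu_h\,d\sigma_h=\int_{\Omega_h}\Big(2\sum_{i,j}\partial_jX_i\,\partial_iT_h\,\partial_jT_h-|\nabla T_h|^2\operatorname{div}X-2X\cdot\nabla T_h\Big)dx.\tag{6.5}$$

Let $\Sigma$ be the union of the relative boundaries of the faces of $\Gamma_h$. If $X$ vanishes near $\Sigma$, then (6.5) is the divergence theorem for the field $2(X\cdot\nabla T_h)\nabla T_h-|\nabla T_h|^2X$.

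In general, fix $h$ and let $U_\delta$ be the $\delta$-neighborhood of $\Sigma$. We use (6.4) and integrate along rays from the centers of the unselected cubes. This bounds $\int_{U_{2\delta}}T_h^2$ by $C_h\delta^3$ times the integral of $(W^*)^2$ over a subset of $\partial Q_0$ whose measure tends to zero with $\delta$. The integral is therefore $o(\delta^3)$. Caccioppoli's inequality gives

$$\int_{U_\delta}|\nabla T_h|^2\le C\delta^{-2}\int_{U_{2\delta}}T_h^2+C\int_{U_{2\delta}}T_h=o(\delta).$$

Multiply $X$ by a cutoff that vanishes on $U_{\delta/2}$, equals one outside $U_\delta$, and has gradient $O(1/\delta)$. Letting $\delta\to0$ proves (6.5).

By Lemma 4.2(i), the right side of (6.5) converges to the same expression for $T$ in $\Omega$. That expression equals $\int_\Gamma\kappa^2X\cdot\nu\,d\sigma$. Since $|\nabla T_h|=\kappa k_h$ on $\Gamma_h$ and the measures $k_h^2\sigma_h$ are bounded, the second assertion follows. ☐

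**Lemma 6.4.** *Assume* (A4). *Let $m_h\ge0$ be functions on $\Gamma_h$ such that*

$$\lim_{M\to\infty}\sup_h\int_{\{m_h>M\}}m_h\,d\sigma_h=0\qquad\text{and}\qquad m_h\nu_h\sigma_h\rightharpoonup\nu\sigma.$$

*Then every weak$^*$ limit of $m_h\sigma_h$ is at least $|\nu|_1\sigma$. Under* (A5), *$m_h\sigma_h\rightharpoonup|\nu|_1\sigma$.*

*Proof.* Extend $\nu$ continuously to $\bar D$ and set $X_i=\nu_i/(|\nu_i|+\delta)$. Then $|X\cdot\nu_h|\le1$ on $\Gamma_h$, and $0\le|\nu|_1-X\cdot\nu\le n\delta$ on $\Gamma$. For continuous $\eta\ge0$,

$$\int\eta\,m_h\,d\sigma_h\ge\int\eta\,m_h\,X\cdot\nu_h\,d\sigma_h\to\int\eta\,X\cdot\nu\,d\sigma.$$

Letting $\delta\to0$ proves the first claim. Next,

$$\int m_h(1-X\cdot\nu_h)\,d\sigma_h\le M\int(1-X\cdot\nu_h)\,d\sigma_h+2\int_{\{m_h>M\}}m_h\,d\sigma_h.$$

Under (A5), the first term on the right has a limit not exceeding $Mn\delta\,\sigma(\Gamma)$. Let $\delta\to0$ and then $M\to\infty$. We find $\limsup\int m_h\,d\sigma_h\le\int|\nu|_1\,d\sigma$, which together with the first claim proves the second. ☐

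*Proof of Theorem 6.2.* By the first part of (6.2), $\mu_x(\{\infty\})=0$ and

$$k_h^2\sigma_h=k_h\rho_h\rightharpoonup\Big(\int k\,d\mu_x\Big)\sigma.$$

Now apply Lemma 6.4 with $m_h=k_h^2$. The Gauss map of $\Gamma$ is onto, so $|\nu|_1>1$ on a nonempty open subset of $\Gamma$. There $\mu_x\neq\delta_1$, and Corollary 4.3 excludes consistency. ☐

When there are no control constraints, only the mean of the law matters. Let $y_d\in L^2(D)$, and now allow $N$ to be a positive continuous function on $\bar D$. Consider

$$(\mathrm Q_h)\qquad\min_{u\in L^2(\Gamma_h)}\ \frac12\int_{\Omega_h}(E_hu-y_d)^2\,dx+\frac12\int_{\Gamma_h}Nu^2\,d\sigma_h.$$

The map $E_h:L^2(\Gamma_h)\to L^1(\Omega_h)$ is continuous because $k_h\in L^2(\Gamma_h)$. The functional is thus lower semicontinuous. It is also proper, coercive and strictly convex, so (Q$_h$) has a unique solution $\bar u_h$.

**Theorem 6.5.** *Assume* (A1), (A4) *and* (A5). *Let $\bar u$ be the solution of*

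$$(\mathrm Q_*)\qquad\min_{u\in L^2(\Gamma)}\ J_*(u)=\frac12\int_\Omega(Eu-y_d)^2\,dx+\frac12\int_\Gamma\frac{N}{|\nu|_1}\,u^2\,d\sigma.$$

*Then $\min(\mathrm Q_h)\to\min(\mathrm Q_*)$, $\bar u_h\rightsquigarrow\bar u$, and $E_h\bar u_h\to E\bar u$ in $L^2(D)$.*

*Proof.* By uniqueness of $\bar u$, it suffices to argue along a subsequence that generates a law $\mu$.

Comparison with the zero control bounds $\|\bar u_h\|_{L^2(\Gamma_h)}$. Hence $\sigma_h(\{|\bar u_h|>M\})\le C/M^2$. By Cauchy–Schwarz and (6.2), the hypothesis of Lemma 4.2(iii) holds. So, along a further subsequence, $\bar u_h\rightsquigarrow u$ and $E_h\bar u_h\to Eu$ in $L^1(D)$.

For continuous $p$ we have

$$\frac12\int N\bar u_h^2\,d\sigma_h\ge\int\Big(p\bar u_hk_h-\frac{p^2k_h^2}{2N}\Big)d\sigma_h\to\int_\Gamma\Big(pu-\frac{p^2|\nu|_1}{2N}\Big)d\sigma.$$

Take the supremum over $p$, and apply Fatou's lemma to the tracking term. We obtain $u\in L^2(\Gamma)$ and $J_*(u)\le\liminf\min(\mathrm Q_h)$.

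For the opposite inequality, use the bounded controls $u_h=p\min(k_h,M)$, with $p$ continuous. They satisfy $u_h\rightsquigarrow p\,m_M$, where

$$m_M(x)=\int\min(k,M)\,d\mu_x\uparrow|\nu(x)|_1\qquad\text{as }M\to\infty.$$

Furthermore,

$$\int Nu_h^2\,d\sigma_h\le\int Np^2\min(k_h,M)\,d\rho_h\to\int_\Gamma Np^2m_M\,d\sigma.$$

Apply Lemma 4.2(ii) and let $M\to\infty$. This gives $\limsup\min(\mathrm Q_h)\le J_*(p|\nu|_1)$. The functions $p|\nu|_1$ are dense in $L^2(\Gamma)$, so $u=\bar u$ and the minima converge.

Each of the two terms of the cost satisfies a lower bound in the limit, so each converges. Convergence of the tracking terms upgrades the convergence of the states from $L^1(D)$ to $L^2(D)$. ☐

To recover the unconstrained problem one must therefore *multiply* the discrete control cost by $|\nu|_1$. Dividing by $|\nu|_1$, which corrects the surface area, leads to the parameter $N/|\nu|_1^2$.

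We return to constant $N$ and to the constrained semilinear problem. In the plane, the mean determines the whole law. Below, $\operatorname{arccot}$ takes values in $(0,\pi)$.

**Theorem 6.6.** *Let $n=2$ and assume* (A1), (A4) *and* (A5). *Then the whole sequence $\{\Omega_h\}$ generates the law given by $\mu_x=\delta_1$ where $\nu_1\nu_2=0$, and elsewhere by*

$$\mu_x([0,k])=\frac1\pi\operatorname{arccot}\frac{1-k^4}{4|\nu_1\nu_2|\,k^2},\qquad0<k<\infty.\tag{6.6}$$

*Under* (A2), *Theorem 4.1 applies with this law. If $\alpha<0<\beta$ and $\nu_1\nu_2\ne0$, then*

$$\Phi(x,p)=\frac1\pi\int_0^{\beta}\operatorname{arccot}\frac{N^4t^4-p^4}{4|\nu_1\nu_2|\,N^2t^2p^2}\,dt\qquad\text{for }p>0,\tag{6.7}$$

*and the same formula holds for $p<0$ with $\alpha$ in place of $\beta$.*

The measure (6.6) is the distribution of the modulus of the point where Brownian motion, started at $\nu(x)$, first meets the coordinate axes. The mechanism is related to the computation of the distribution of conjugate functions in [21].

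*Proof.* Let a subsequence generate $\mu$.

*Step 1. A Jensen inequality.* Let $\Theta:\mathbb R^2\to\mathbb R$ be Lipschitz, subharmonic and even in each variable, with $\Theta(k,0)=\Theta(0,k)=\theta(k)$ for $k\ge0$. We claim that

$$\Theta(\nu(x))\le\int\theta\,d\mu_x\quad\text{for a.e. }x\in\Gamma.\tag{6.8}$$

Fix $x_0\in\Gamma$ and put

$$V_h(x)=\frac{\nabla T_h(x)+\frac12(x-x_0)}{\kappa(x_0)}.$$

Define $V$ in the same way from $T$. The field $V_h$ is the gradient of a harmonic function, so it is antiholomorphic. Hence $w_h=\Theta\circ V_h$ is subharmonic in $\Omega_h$. It is continuous up to the open edges.

All interior angles are at most $3\pi/2$, so $|w_h(x)|\le C_h|x-v|^{-1/3}$ near each vertex $v$; see [16]. Remove disks of radius $\delta$ around the vertices. Seen from a fixed point, the new arcs have harmonic measure $O(\delta^{1/2})$, because the complement of $\Omega_h$ contains a segment issuing from each vertex. Apply the maximum principle in the remaining set and let $\delta\to0$. The error is $O(\delta^{1/2-1/3})$, and we get

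$$w_h\le E_h(w_h|_{\Gamma_h})\quad\text{in }\Omega_h.$$

On $\Gamma_h$ we have $\nabla T_h=-\kappa k_h\nu_h$, and $\nu_h$ is parallel to an axis. Put $e(x)=|\kappa(x)-\kappa(x_0)|+|x-x_0|$. Then

$$w_h\le v_h:=\theta(k_h)+Ce\,(1+k_h)\quad\text{on }\Gamma_h,$$

with $C$ independent of $h$ and $x_0$. By (6.2) and Theorem 6.2, the functions $v_h$ satisfy the hypothesis of Lemma 4.2(iii), and

$$v_h\rightsquigarrow v=\int\theta\,d\mu_x+Ce\,(1+|\nu|_1).$$

Since $V_h\to V$ in $L^2_{\rm loc}(\Omega)$, we conclude that $\Theta\circ V\le Ev$ in $\Omega$. Take nontangential limits and use $|V+\nu|\le Ce$ on $\Gamma$. This gives

$$\Theta(\nu(x))\le\int\theta\,d\mu_x+C'e(x)\quad\text{for a.e. }x\in\Gamma.$$

This holds simultaneously for all $x_0$ in a countable dense subset of $\Gamma$. Letting $x_0\to x$ proves (6.8).

*Step 2. Identification.* Let $\psi\in C_c^\infty(0,\infty)$, and let $U$ be the Poisson integral of $s\mapsto\psi(\sqrt{|s|})$ in the upper half-plane. Put $\Psi(z)=U(z^2)$ in the first quadrant, and extend $\Psi$ evenly in both variables. Since $|\nabla U(\zeta)|\le C(1+|\zeta|)^{-2}$, the function $\Psi$ is Lipschitz, say with constant $C_\psi$. It is harmonic off the axes and equals $\psi(|z|)$ on them.

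Thus $\Delta\Psi$ is a measure on the axes whose density is at most $2C_\psi$ in absolute value. The Laplacian of $|z|_1$ is the measure on the axes with density $2$. Therefore both functions

$$\Theta_\pm(z)=\pm\Psi(z)+C_\psi|z|_1$$

are subharmonic. By (6.8),

$$\pm\Psi(\nu)+C_\psi|\nu|_1\le\pm\int\psi\,d\mu_x+C_\psi\int k\,d\mu_x.$$

The last terms on the two sides are equal by Theorem 6.2. Hence $\int\psi\,d\mu_x=\Psi(\nu(x))$. Using a countable dense family of functions $\psi$, we determine $\mu_x$ for almost every $x$.

If $\nu$ lies on an axis, then $\mu_x=\delta_1$. Otherwise $\mu_x([0,k])$ is the harmonic measure of $[-k^2,k^2]$ in the upper half-plane, seen from $(|\nu_1|+i|\nu_2|)^2$. This point has modulus one and imaginary part $2|\nu_1\nu_2|$, which gives (6.6). The law does not depend on the subsequence. Finally, (6.7) follows from

$$\Phi(x,p)=\int_0^\beta\mu_x\big((Nt/p,\infty)\big)\,dt\qquad(p>0)$$

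and its counterpart for $p<0$. ☐

**Remark 6.7.** Let $\alpha<0<\beta$ and $\nu_1\nu_2\ne0$. The law (6.6) has mean $|\nu|_1$ and is invariant under $k\mapsto1/k$. From (2.2) we obtain

$$F(x,t)\sim\frac{\ell(t)}{|\nu|_1}\quad(t\to0),\qquad F(x,\beta)=\ell(\beta)\int\frac{d\mu_x}k=|\nu|_1\,\ell(\beta).$$

The staircase makes small controls cheaper and saturated controls more expensive. Moreover $\alpha<\Phi<\beta$, so the limit control reaches the bounds almost nowhere on this part of $\Gamma$. Since $\mu_x$ is not a point mass, Remark 4.4 shows that no fixed continuous weight repairs the constrained problem.

## 7. Finite Differences.

One might suspect that the corner singularities cause these effects, and that a discretization at scale $h$ would remove them. It does not.

Let $Z_h$ be the set of centers of the selected cubes. Let $\partial Z_h$ be the set of the other cube centers that have a neighbor in $Z_h$. We write $x'\sim x$ for neighbors, and identify grid functions with functions that are constant on cubes. Let $\Delta_h$ be the $(2n+1)$-point Laplacian. For $u:\partial Z_h\to\mathbb R$, define $\hat E_hu$ in $\Omega_h$ as the solution of

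$$\Delta_hy=0\ \text{ in }Z_h,\qquad y=u\ \text{ on }\partial Z_h.$$

We take $a=0$. The discrete problems $(\hat{\mathrm P}_h)$ and $(\hat{\mathrm Q}_h)$ are obtained by replacing $E_h$ and $\sigma_h$ with $\hat E_h$ and

$$\hat\sigma_h=h^{n-1}\sum_{x\in\partial Z_h}\delta_x.$$

Let $\tau_h$ solve $-\Delta_h\tau_h=1$ in $Z_h$ and vanish at all other nodes. Put

$$\hat k_h(x)=\frac1{h\kappa(x)}\sum_{x'\sim x}\tau_h(x')\quad(x\in\partial Z_h),\qquad\hat\rho_h=\hat k_h\hat\sigma_h.$$

Convergence of controls and generation of laws are defined with these objects.

**Theorem 7.1.** *Assume* (A1), (A4) *and* (A5). *The conclusions of Theorem 6.5 hold for $(\hat{\mathrm Q}_h)$, with the same limit problem* (Q$_*$).

*Under* (A2) *with $a=0$, the conclusions of Theorem 4.1 hold for $(\hat{\mathrm P}_h)$. There is $K$ such that every generated law is supported in $[0,K]$ and has mean $|\nu|_1$. In particular, if $\alpha<0<\beta$, then*

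$$F(x,t)=\frac{N t^2}{2|\nu(x)|_1}\qquad\text{for }|t|\le\frac{\min(-\alpha,\beta)}K.$$

*Proof.* The proofs of Theorems 4.1 and 6.5 depend on the approximation only through Lemma 4.2, the uniform integrability in (6.2), and the mean of the law. We establish their discrete versions. Let $\partial_j^+$, $\partial_j^-$ and $\partial_j^0$ denote the forward, backward and centered difference quotients.

*Step 1. The states.* Summation by parts gives $\sum_j\|\partial_j^+\tau_h\|^2_{L^2}=\int\tau_h$. By the discrete Poincaré inequality and the Riesz–Kolmogorov theorem, a subsequence of $\tau_h$ converges in $L^2$, and its difference quotients converge weakly. The limit belongs to $H^1(\mathbb R^n)$, vanishes outside $\bar\Omega$, and has Laplacian $-1$ in $\Omega$. It is therefore $T$. The energy identity then gives

$$\partial_j^+\tau_h\to\partial_jT\quad\text{strongly in }L^2.\tag{7.1}$$

Translating these functions by one grid step does not change their limit.

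For a grid function $\psi$ supported in $Z_h$, summation by parts also gives

$$h^n\sum_{Z_h}(\hat E_hu)(-\Delta_h\psi)=h^{n-2}\sum_{x\in\partial Z_h}u(x)\sum_{x'\sim x}\psi(x').$$

For $\psi=\tau_h$ this reads $\int_{\Omega_h}\hat E_hu\,dx=\int u\kappa\,d\hat\rho_h$. For $\psi=r\tau_h$ it gives (4.4), up to an error $O(h)\|u\|_\infty$, with

$$f_h=\Big(r-\sum_j\big(\partial_j^+r\,\partial_j^+\tau_h+\partial_j^-r\,\partial_j^-\tau_h\big)-\tau_h\Delta_hr\Big)1_{\Omega_h}.$$

By (7.1), $f_h\to f$ in $L^2$. Taking $u=1$ shows that $\hat\rho_h\rightharpoonup\sigma$. Bounded discrete harmonic functions have locally uniformly convergent subsequences with harmonic limits [9]. So the proof of Lemma 4.2(ii) and (iii) applies.

*Step 2. A uniform bound.* For small $h$, the barrier (6.3) satisfies $-\Delta_hb\ge1$ in $Z_h$ and $b\ge0$ on $\partial Z_h$. The discrete maximum principle gives $\tau_h\le Ch$ at the neighbors of $\partial Z_h$. Hence $\hat k_h\le K$.

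*Step 3. A discrete Rellich identity.* Each face $S$ of $\Gamma_h$ separates a node $x_S'\in Z_h$ from the node $x_S=x_S'+h\nu_h\in\partial Z_h$. On $S$ define

$$m_h=\hat k_h(x_S)\,\frac{\tau_h(x_S')}{h\kappa(x_S)}.$$

These functions are uniformly bounded. Their values on the faces with $x_S=x$ add up to $\hat k_h(x)^2$. Consequently

$$\hat k_h^2\hat\sigma_h-m_h\sigma_h\rightharpoonup0.\tag{7.2}$$

Let $X$ be a smooth vector field. Write $\nabla^0=(\partial_i^0)_i$, and consider the sum over all nodes

$$R_h=h^n\sum_x\Delta_h\tau_h\;X\cdot\nabla^0\tau_h.$$

We evaluate it in two ways.

First, $\Delta_h\tau_h$ equals $-1$ on $Z_h$, equals $\kappa\hat k_h/h$ on $\partial Z_h$, and vanishes elsewhere. At $x\in\partial Z_h$,

$$\nabla^0\tau_h(x)=-\frac1{2h}\sum_{S:\,x_S=x}\tau_h(x_S')\,\nu_h|_S.$$

Therefore

$$R_h=-\int_\Omega X\cdot\nabla T\,dx-\frac12\int_{\Gamma_h}\kappa^2m_h\,X\cdot\nu_h\,d\sigma_h+o(1).\tag{7.3}$$

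Second, every finitely supported grid function $v$ satisfies

$$\sum_xX_i\,v\,\partial_i^0v=-\frac12\sum_x\partial_i^+X_i(x)\,v(x)\,v(x+he_i).$$

Sum by parts in $R_h$, and use this identity with $v=\partial_j^+\tau_h$. We obtain

$$R_h=h^n\sum_x\sum_{i,j}\partial_j^+\tau_h(x)\Big[\tfrac12\,\partial_i^+X_i(x)\,\partial_j^+\tau_h(x+he_i)-\partial_j^+X_i(x)\,\partial_i^0\tau_h(x+he_j)\Big].$$

Only first differences of $\tau_h$ remain, so (7.1) gives

$$R_h\to\int_\Omega\Big(\tfrac12|\nabla T|^2\operatorname{div}X-\sum_{i,j}\partial_jX_i\,\partial_iT\,\partial_jT\Big)dx.$$

Compare this with (7.3) and with the identity (6.5) for $T$ in $\Omega$. It follows that $m_h\nu_h\sigma_h\rightharpoonup\nu\sigma$. By Lemma 6.4 and (7.2),

$$\hat k_h^2\hat\sigma_h\rightharpoonup|\nu|_1\sigma.$$

Thus every generated law has mean $|\nu|_1$.

Finally, if $\alpha<0<\beta$ and $|p|\le N\min(-\alpha,\beta)/K$, the projection in (2.2) is inactive. Then $\Phi(x,p)=p|\nu|_1/N$, which gives the formula for $F$. ☐
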